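\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{A Short Proof of the Forward Stability of ResNet and Its Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The post-activation residual network (ResNet) applies a rectified linear unit after each skip connection, so its continuous-time model is a differential inclusion. Zhang and Schaeffer proved that this inclusion is well-posed and bounded the growth and the sensitivity of its features. Their proof combines an existence theorem for prox-regular sweeping processes, energy estimates, and a nonlinear Gronwall inequality. In this work, we replace all three by one scalar comparison inequality, after which the inclusion can be handled like an ordinary differential equation. Existence, uniqueness, and both bounds follow together, with the original constants and in every $\ell^p$ norm. The continuous-time bounds for the variants ResNet-D and ResNet-S are short corollaries, and we also recover the bounds for the two discrete networks. Apart from elementary real analysis, the only result used without proof is the contraction mapping principle.
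\end{abstract}

\keywords{Residual Neural Networks, Forward Stability, Differential Inclusions, Reflection Map, Comparison Inequalities.}

\section{Introduction}

Residual networks \cite{He} can be trained at very large depths, which raises two questions about their forward propagation: how fast can the features grow, and how much can they change when the input is perturbed? A useful approach is to regard depth as time. In \cite{E,HR}, residual layers were interpreted as steps of a numerical method for an ordinary differential equation (ODE), and in \cite{RH} parabolic equations motivated a layer with symmetric weights.

In \cite{ZS}, Zhang and Schaeffer observed that the rectified linear unit (ReLU) following the skip connection turns the ODE into a differential inclusion on the nonnegative orthant. Their central result is that this inclusion has a unique solution, which obeys explicit growth and sensitivity bounds (Theorems 3.1 and 3.2 there). They improved the bounds for two variants, both in continuous time (Theorems 3.3 and 3.4) and for the full discrete networks (Theorems 4.1 and 4.2). Existence is taken from the theorem of Edmond and Thibault on perturbed sweeping processes \cite{ET}. The continuous-time bounds come from five separate energy computations and a nonlinear Gronwall inequality. Inclusions have since been used for other architectures; see for example \cite{LW}.

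Two classical theories offer other routes. In \cite{Brezis}, Lipschitz perturbations of maximal monotone evolutions are solved by iterating an $L^1$ estimate in the forcing term. Our fixed point step has the same form, but that route first requires the existence theory for maximal monotone operators. On the orthant, one can instead use the explicit reflection map of Skorokhod \cite{Sk,AO}. The usual argument, used recently in \cite[Appendix C]{PY}, inserts the Lipschitz bound for this map in the uniform norm into a contraction argument and Gronwall's inequality. The Lipschitz constant is $2$ (see \cite{KLRS}), which doubles the exponent, so the bounds of \cite{ZS} still require the energy computations. The reflection map also has order properties \cite{KW,KLRS}, and these are what we exploit.

For the discrete symmetric layer, the non-expansiveness proved in \cite{ZS} has been rederived from convexity in \cite{Meunier,Sherry}. In \cite{Araujo}, it was obtained algebraically from the slope inequality for activations used in \cite{Fazlyab}.

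\subsection{Contributions of this Work}

We give self-contained proofs of all six theorems named above. The argument rests on the following observation. When one coordinate of a nonnegative path is strictly larger than the same coordinate of another, the larger one is off the boundary, so the constraint can only reduce the gap. This yields one inequality (Lemma \ref{lem:compare}), which is used in four ways:
\begin{itemize}
\item applied to two Picard iterates, it gives existence and uniqueness;
\item applied to two solutions, it gives the sensitivity bound;
\item applied to a solution and the zero path, it gives the growth bounds for ResNet and ResNet-D;
\item after multiplication by an integrating factor, it converts the estimate for one discrete ResNet-S layer into both continuous-time bounds for ResNet-S.
\end{itemize}
The proof needs no prox-regularity, monotone operator theory, approximation scheme, energy estimate, or nonlinear Gronwall inequality. It also gives slightly more than \cite{ZS}: the bounds for ResNet hold in every $\ell^p$, the bound for ResNet-D holds entry by entry, and the weights need not be bounded in time.

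The individual tools are not new. The formula in Lemma \ref{lem:compare}(i) is Skorokhod's, and part (ii) is a version of the comparison results in \cite{KW} and \cite[Theorem 1.7 and Section 4]{KLRS}. The weighted norm is due to Bielecki \cite{Bielecki}, and the integrating factor is a standard device for nonlinear semigroups \cite{Brezis}. Lemma \ref{lem:sym} is the known algebraic argument of \cite{Araujo}. Our contribution is the reduction of the continuous-time theory to the comparison inequality. For the discrete theorems, we only shorten the layer-by-layer argument of \cite{ZS}.

\subsection{Overview}

Section \ref{sec:basic} collects the facts we need about the network operations, including the comparison inequality. Section \ref{sec:cont} states the continuous-time results, and Section \ref{sec:disc} states the discrete ones. Section \ref{sec:discussion} contains closing comments. The proofs are in Appendix \ref{app:proofs}, and the linear Gronwall inequality is proved in Appendix \ref{app:aux}.

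\section{Basic Properties of the Network Operations}\label{sec:basic}

Inequalities, absolute values, and the ReLU $u_+:=\max(u,0)$ act entry by entry. For $1\le p\le\infty$, we write $\|\cdot\|_p$ for the $\ell^p$ norm and for the induced matrix norm. We often use that $|u|\le v$ implies $\|u\|_p\le\|v\|_p$. Absolute continuity always refers to bounded time intervals.

\subsection{Activation}

For real $u$ and $v$, the number $u_+-v_+$ lies between $0$ and $u-v$. Hence, for vectors,
\begin{equation}\label{eq:relu}
|u_+-v_+|\le|u-v|,\qquad \langle u-v,\,u_+-v_+\rangle\ge\|u_+-v_+\|_2^2 .
\end{equation}
The second inequality controls the symmetric layer.

\begin{lemma}\label{lem:sym}
If $\lambda\ge\frac12\|A\|_2^2$, then $x\mapsto\lambda x-A^T(Ax+b)_+$ is $\lambda$-Lipschitz in $\ell^2$.
\end{lemma}

\subsection{Padding and Pooling}

The padding operator $E$ inserts zero entries, so it preserves every $\ell^p$ norm. The pooling operator $P_2$ splits each channel into disjoint $2\times2$ blocks, completed by zeros at the edges, and returns their averages. The global pooling operator $P_g$ returns the average of each channel. An average is at most the $\ell^p$ norm of its block in absolute value, and the blocks are disjoint. Thus
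\begin{equation}\label{eq:pool}
\|EP_2\|_p\le1,\qquad\|P_g\|_p\le1 .
\end{equation}

\subsection{Activation in Continuous Time}

\begin{definition}\label{def:driven}
Let $g:[0,\infty)\to\R^d$ be locally integrable. An absolutely continuous path $x\ge0$ is \emph{driven by $g$} if, for every $i$ and almost every $t$,
\[
\dot x_i(t)\ge g_i(t),\qquad\text{with equality if }x_i(t)>0 .
\]
\end{definition}

For constant $g$, the path $x(t)=(x(0)+tg)_+$ is an example, so this notion extends ReLU to continuous time.

\begin{lemma}\textbf{(Comparison)}\label{lem:compare}
\begin{itemize}
\item[(i)] For every locally integrable $g$ and every $a\in\R^d_+$, there is a path driven by $g$ that starts at $a$.
\item[(ii)] If $x$ is driven by $g$ and $y$ is driven by $h$, then for all $t\ge0$,
\begin{equation}\label{eq:compare}
x(t)-y(t)\le\big(x(0)-y(0)\big)_++\int_0^t(g-h)_+\dd s .
\end{equation}
\end{itemize}
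\end{lemma}

Using Equation \eqref{eq:compare} also with $x$ and $y$ exchanged, and then taking norms, gives
\begin{equation}\label{eq:lip}
\|x(t)-y(t)\|_p\le\|x(0)-y(0)\|_p+\int_0^t\|g-h\|_p\dd s .
\end{equation}
Choosing $y=h=0$ instead gives
\begin{equation}\label{eq:grow}
0\le x(t)\le x(0)+\int_0^tg_+\dd s .
\end{equation}
By Equation \eqref{eq:lip}, the path in (i) is unique, and we denote it by $R(a,g)$. The same statements hold on any interval $[0,T]$.

\section{Continuous-time ResNet System}\label{sec:cont}

A post-activation layer with step $\tau$ maps $x$ to $(x+\tau f(t,x))_+$, where
\begin{equation}\label{eq:force}
f(t,x):=b_2(t)-A_2(t)\,\sigma\big(A_1(t)x+b_1(t)\big).
\end{equation}
Here $A_i(t)\in\R^{d\times d}$, $b_i(t)\in\R^d$, and $\sigma:\R\to\R$ acts entry by entry. The continuous-time model of \cite{ZS} asks for an absolutely continuous path $x$ in $\R^d_+$ with
\begin{equation}\label{eq:incl}
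f(t,x(t))-\dot x(t)\in\mathcal N_{\R^d_+}(x(t))\quad\text{for a.e. }t>0,
\end{equation}
where $\mathcal N_{\R^d_+}(x):=\{\xi:\langle\xi,y-x\rangle\le0\text{ for all }y\ge0\}$.

Testing with $y=x+e_i$ and $y=x-x_ie_i$ shows that each $\xi$ in this cone satisfies $\xi_i\le0$ and $\xi_ix_i=0$ for all $i$. Conversely, these conditions give $\langle\xi,y-x\rangle=\langle\xi,y\rangle\le0$. Therefore \emph{$x$ solves Equation \eqref{eq:incl} exactly when it is driven by $f(\cdot,x(\cdot))$.}

\subsection{Stability of Continuous-time ResNet}

We first state the result for an arbitrary Lipschitz force, since this form also applies to ResNet-S.

\begin{theorem}\textbf{(General Force, Existence and Stability)}\label{thm:main}\\
Fix $p\in[1,\infty]$. Let $f:[0,\infty)\times\R^d\to\R^d$ be measurable in $t$ and $L(t)$-Lipschitz in $x$ for the $\ell^p$ norm. Assume that $L$ and $f(\cdot,0)$ are locally integrable, and set $\Lambda(t):=\int_0^tL\dd s$. Then for each $x_0\in\R^d_+$, Equation \eqref{eq:incl} has exactly one solution with $x(0)=x_0$. Any solutions $x$ and $y$ satisfy, for all $t\ge0$,
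\begin{align}
\|x(t)\|_p&\le e^{\Lambda(t)}\|x(0)\|_p+\int_0^te^{\Lambda(t)-\Lambda(s)}\,\|f(s,0)_+\|_p\dd s,\label{eq:main1}\\
\|x(t)-y(t)\|_p&\le e^{\Lambda(t)}\|x(0)-y(0)\|_p.\label{eq:main2}
\end{align}
\end{theorem}

For the force in Equation \eqref{eq:force}, we use the following assumption.
\begin{itemize}
\item[(H)] The activation $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$. The functions $A_i$ and $b_i$ are measurable, and $\|A_1\|_2\|A_2\|_2$ and $b_2-A_2\sigma(b_1)$ are locally integrable.
\end{itemize}

\begin{theorem}\textbf{(Continuous-time ResNet)}\label{thm:resnet}\\
Assume (H). For each $x_0\in\R^d_+$, Equations \eqref{eq:force}--\eqref{eq:incl} have exactly one solution with $x(0)=x_0$. For every $p\in[1,\infty]$, with $\Lambda(t):=\int_0^t\|A_1\|_p\|A_2\|_p\dd s$, any solutions $x$ and $y$ satisfy
\begin{align*}
\|x(t)\|_p&\le e^{\Lambda(t)}\|x(0)\|_p+\int_0^te^{\Lambda(t)-\Lambda(s)}\Big(\|A_2(s)\|_p\|b_1(s)\|_p+\|b_2(s)_+\|_p\Big)\dd s,\\
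\|x(t)-y(t)\|_p&\le e^{\Lambda(t)}\|x(0)-y(0)\|_p .
\end{align*}
\end{theorem}

The case $p=2$ is \cite[Theorems 3.1 and 3.2]{ZS}, where $\|A_1\|_2\|A_2\|_2$ is assumed to be bounded. Those statements leave measurability and integrability in time implicit. Their proof needs both, since it applies \cite{ET} with a majorant of $\|A_2\|_2\|b_1\|_2+\|b_2\|_2$ that must be integrable. Thus (H) covers their setting. Some such condition is unavoidable: for $d=1$, $A_i=0$, and $b_2(t)=1/t$, a solution would satisfy $\dot x\ge1/t$, which no absolutely continuous path does.

\subsection{Continuous-time Stability of the Variants}

In both variants $\sigma$ is ReLU. \textbf{ResNet-D} requires $A_2(t)\ge0$ entry by entry, and \textbf{ResNet-S} takes $A_1=A$ and $A_2=A^T$. The next two results contain \cite[Theorems 3.3 and 3.4]{ZS}.

\begin{theorem}\label{thm:D}
Assume (H). Every solution of the ResNet-D system satisfies $0\le x(t)\le x(0)+\int_0^t(b_2)_+\dd s$. In particular, for every $p\in[1,\infty]$,
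\[
\|x(t)\|_p\le\|x(0)\|_p+\int_0^t\|b_2(s)_+\|_p\dd s .
\]
\end{theorem}

\begin{theorem}\label{thm:S}
Assume (H). Any solutions $x$ and $y$ of the ResNet-S system satisfy
\begin{align*}
\|x(t)\|_2&\le\|x(0)\|_2+\int_0^t\big\|\big(b_2(s)-A(s)^T\sigma(b_1(s))\big)_+\big\|_2\dd s,\\
\|x(t)-y(t)\|_2&\le\|x(0)-y(0)\|_2 .
\end{align*}
\end{theorem}

\section{Discrete Stability of the Two Variants}\label{sec:disc}

\subsection{Architecture}

The networks of \cite{ZS} have $N:=3m+3$ layers, and layer $n$ maps $x^n$ to $x^{n+1}=T_n(x^n)$. The residual layers have indices in $\mathcal I:=\{1,\dots,3m\}\setminus\{m+1,2m+1\}$. The maps are:
\begin{align*}
&\text{convolution, }n=0: && T_n(x):=A^0x+b^0,\\
&\text{ResNet-D, }n\in\mathcal I: && T_n(x):=\big(x-A_2^n(A_1^nx+b_1^n)_++b_2^n\big)_+,\quad A_2^n\ge0,\\
&\text{ResNet-S, }n\in\mathcal I: && T_n(x):=\big(x-(A^n)^T(A^nx+b_1^n)_++b_2^n\big)_+,\\
&\text{2D pooling, }n=m+1,\,2m+1: && T_n(x):=\big(EP_2x-(A^nx+b^n)_+\big)_+,\\
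&\text{global pooling, }n=N-2: && T_n(x):=P_g(x_+),\\
&\text{fully connected, }n=N-1: && T_n(x):=Wx+b^{N-1}.
\end{align*}
In \cite{ZS} the matrices $A^n$ and $A^n_i$ represent convolutions, with stride $2$ in the pooling layers. Here they may be any matrices of compatible sizes.

\subsection{Forward Stability}

Let $x^N$ and $y^N$ be the outputs for the inputs $x^0$ and $y^0$, and set
\[
\kappa:=\big(1+\|A^{m+1}\|_2\big)\big(1+\|A^{2m+1}\|_2\big).
\]

\begin{theorem}\textbf{(Discrete ResNet-D)}\label{thm:dD}\\
If $\|A^0\|_\infty\le1$ and $\|W\|_\infty\le1$, then
\begin{align*}
\|x^N\|_\infty&\le\|x^0\|_\infty+\|b^0\|_\infty+\|b^{N-1}\|_\infty+\sum_{n\in\mathcal I}\|b_2^n\|_\infty,\\
\|x^N-y^N\|_2&\le\kappa\,\|A^0\|_2\|W\|_2\prod_{n\in\mathcal I}\big(1+\|A_1^n\|_2\|A_2^n\|_2\big)\;\|x^0-y^0\|_2 .
\end{align*}
\end{theorem}

\begin{theorem}\textbf{(Discrete ResNet-S)}\label{thm:dS}\\
If $\|A^0\|_2\le1$, $\|W\|_2\le1$, and $\|A^n\|_2\le\sqrt2$ for all $n\in\mathcal I$, then
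\begin{align*}
\|x^N\|_2&\le\|x^0\|_2+\|b^0\|_2+\|b^{N-1}\|_2+\sum_{n\in\mathcal I}\big(\sqrt2\,\|b_1^n\|_2+\|b_2^n\|_2\big),\\
\|x^N-y^N\|_2&\le\kappa\,\|x^0-y^0\|_2 .
\end{align*}
\end{theorem}

These are \cite[Theorems 4.1 and 4.2]{ZS} with the constants written out. For the first bound of Theorem \ref{thm:dD}, the appendix of \cite{ZS} displays the constant with $\ell^2$ norms of the biases, which can only be larger than the one above.

\section{Discussion}\label{sec:discussion}

We have shown that the outer ReLU adds almost nothing to the difficulty of the stability theory. Equation \eqref{eq:lip} is the same estimate that holds for the unconstrained equation $\dot x=g$, so the usual ODE argument applies with no loss in the constants. The positive parts of the biases in the growth bounds come from comparison with the zero path. The Euclidean inner product enters the estimates only through Lemma \ref{lem:sym}, and that lemma serves the discrete and continuous symmetric networks alike.

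The method is specific to constraints that act on each coordinate separately. It does not reprove the theorem of \cite{ET} for general moving sets, and the analysis of ResNet does not need that generality.

\appendix

\section{Proofs of the Main Results}\label{app:proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem:sym}]
Let $u:=x-y$ and $q:=(Ax+b)_+-(Ay+b)_+$. Equation \eqref{eq:relu} gives $\langle Au,q\rangle\ge\|q\|_2^2$, so
\begin{align*}
\|\lambda u-A^Tq\|_2^2&=\lambda^2\|u\|_2^2-2\lambda\langle Au,q\rangle+\|A^Tq\|_2^2\\
&\le\lambda^2\|u\|_2^2-\big(2\lambda-\|A\|_2^2\big)\|q\|_2^2\le\lambda^2\|u\|_2^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:compare}]
Both claims concern one coordinate at a time, so let $d=1$.

(i) Define
\[
w(t):=a+\int_0^tg\dd s,\qquad k(t):=\max_{0\le s\le t}\big(-w(s)\big)_+,\qquad x:=w+k .
\]
Then $x\ge0$ and $x(0)=a$. For $s\le t$ we have $0\le k(t)-k(s)\le\int_s^t|g|$. Hence $k$ is absolutely continuous and $\dot x=g+\dot k\ge g$ almost everywhere. If $x(t)>0$, then $-w<k(t)$ at time $t$, and by continuity slightly afterwards. So $k$ is constant just to the right of $t$, and $\dot k(t)=0$ if this derivative exists.

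(ii) We may assume $x(t)>y(t)$. Let $s$ be the last time in $[0,t]$ at which $x\le y$, or $s:=0$ if there is none. In both cases $x(s)-y(s)\le(x(0)-y(0))_+$. On $(s,t]$ we have $x>y\ge0$, so $\dot x=g$ and $\dot y\ge h$ almost everywhere there. Integrating $\dot x-\dot y\le(g-h)_+$ over $(s,t]$ gives Equation \eqref{eq:compare}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Write $\|\cdot\|$ for $\|\cdot\|_p$. Fix $T>0$, and give $C([0,T];\R^d)$ the complete norm $\|u\|_*:=\max_te^{-2\Lambda(t)}\|u(t)\|$. For continuous $u$, the function $f(\cdot,u(\cdot))$ is measurable and is dominated by $\|f(\cdot,0)\|+L\|u\|$. We may therefore define
\[
\Phi u:=R\big(x_0,f(\cdot,u(\cdot))\big).
\]
The fixed points of $\Phi$ are exactly the solutions on $[0,T]$ that start at $x_0$. By Equation \eqref{eq:lip},
\[
\|\Phi u(t)-\Phi v(t)\|\le\|u-v\|_*\int_0^tLe^{2\Lambda}\dd s\le\tfrac12e^{2\Lambda(t)}\|u-v\|_* .
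\]
So $\Phi$ is a contraction and has exactly one fixed point. Since $T$ is arbitrary, there is exactly one solution on $[0,\infty)$.

Now let $x$ and $y$ be solutions. We have $f(s,x)_+\le f(s,0)_++|f(s,x)-f(s,0)|$, so Equations \eqref{eq:grow} and \eqref{eq:lip} give
\begin{align*}
\|x(t)\|&\le\|x(0)\|+\int_0^t\Big(L\|x\|+\|f(s,0)_+\|\Big)\dd s,\\
\|x(t)-y(t)\|&\le\|x(0)-y(0)\|+\int_0^tL\|x-y\|\dd s .
\end{align*}
Lemma \ref{lem:gronwall} turns these into Equations \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:resnet}]
The force \eqref{eq:force} is $L$-Lipschitz with $L:=\|A_1\|_p\|A_2\|_p$, which is locally integrable by equivalence of norms. Moreover, $f(\cdot,0)=b_2-A_2\sigma(b_1)$ and $|\sigma(b_1)|\le|b_1|$, so $\|f(\cdot,0)_+\|_p\le\|(b_2)_+\|_p+\|A_2\|_p\|b_1\|_p$. Apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:D}]
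Since $A_2\ge0$ and $\sigma\ge0$, we have $f\le b_2$. Apply Equation \eqref{eq:grow}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:S}]
Let $L:=\|A\|_2^2$ and $\rho(t):=\exp\int_0^tL\dd s$, and define
\[
F(t,z):=L(t)\,z+\rho(t)\,f\big(t,z/\rho(t)\big).
\]
By Lemma \ref{lem:sym} with $\lambda=L(t)$, the map $x\mapsto L(t)x+f(t,x)$ is $L(t)$-Lipschitz in $\ell^2$, and hence so is $F(t,\cdot)$. If $x$ is a solution, then $X:=\rho x$ satisfies
\[
\dot X-F(t,X)=\rho\,\big(\dot x-f(t,x)\big).
\]
As $\rho>0$, Definition \ref{def:driven} shows that $X$ solves Equation \eqref{eq:incl} with the force $F$. The same holds for $\rho y$. Since $e^\Lambda=\rho$ and $F(s,0)=\rho(s)f(s,0)$, Theorem \ref{thm:main} gives
\begin{align*}
\rho(t)\|x(t)\|_2&\le\rho(t)\|x(0)\|_2+\rho(t)\int_0^t\|f(s,0)_+\|_2\dd s,\\
\rho(t)\|x(t)-y(t)\|_2&\le\rho(t)\|x(0)-y(0)\|_2 .
\end{align*}
Divide by $\rho(t)$.
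\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{thm:dD} and \ref{thm:dS}]
Let $p=\infty$ for ResNet-D and $p=2$ for ResNet-S. For each layer, we find a constant $c_n$ with $\|T_n(x)\|_p\le\|x\|_p+c_n$ and an $\ell^2$ Lipschitz constant $a_n$. We use Equations \eqref{eq:relu} and \eqref{eq:pool} throughout.
\begin{itemize}
\item For the two affine layers, $c_n=\|b^n\|_p$ by hypothesis, and $a_n$ is $\|A^0\|_2$ or $\|W\|_2$.
\item For global pooling, $c_n=0$ and $a_n=1$.
\item For 2D pooling, $0\le T_n(x)\le(EP_2x)_+$ gives $c_n=0$. The triangle inequality gives $a_n=1+\|A^n\|_2$.
\item For ResNet-D, $0\le T_n(x)\le(x+b_2^n)_+$ gives $c_n=\|b_2^n\|_p$. The triangle inequality gives $a_n=1+\|A_1^n\|_2\|A_2^n\|_2$.
\item For ResNet-S, Lemma \ref{lem:sym} with $\lambda=1$ gives $a_n=1$. We may therefore take $c_n=\|T_n(0)\|_2\le\sqrt2\,\|b_1^n\|_2+\|b_2^n\|_2$.
\end{itemize}
Under composition the $c_n$ add and the $a_n$ multiply, which yields all four bounds.
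\end{proof}

\section{Auxiliary Result}\label{app:aux}

\begin{lemma}\textbf{(Linear Gronwall Inequality)}\label{lem:gronwall}
Let $\varphi$ be continuous, let $L\ge0$ and $\beta$ be locally integrable, and set $\Lambda(t):=\int_0^tL\dd s$. If $\varphi(t)\le U(t):=a+\int_0^t(L\varphi+\beta)\dd s$ for all $t\ge0$, then
\[
\varphi(t)\le e^{\Lambda(t)}a+\int_0^te^{\Lambda(t)-\Lambda(s)}\beta(s)\dd s .
\]
\end{lemma}

\begin{proof}
The function $e^{-\Lambda}U$ is absolutely continuous, with derivative $e^{-\Lambda}\big(L(\varphi-U)+\beta\big)\le e^{-\Lambda}\beta$. Integrate and use $\varphi\le U$.
\end{proof}

\end{document}
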